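# A QUANTUM PIVOTING METHOD FOR LINEAR PROGRAMMING THAT READS ONLY THE OBJECTIVE VALUES OF BASES

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a quantum algorithm for linear programming that keeps a superposition of bases and sees the problem only through the objective function values of basic solutions. It uses no pricing, no ratio test and no interior point. Consider a rational problem with $m$ inequalities, a bounded feasible region and a known feasible basis, scaled to a normal form. With probability at least $0.9$, the algorithm finds an optimum basis of a random $\epsilon$-perturbation of this problem. It uses $O(m\ell\log m\log(m\ell))$ evaluations of perturbed basic solutions and exchange steps, made in superposition, where $\ell=\log(m/\epsilon)$. No condition number enters the bound, and for sufficiently small $\epsilon$ the basis is optimum for the given problem. The starting point is that the minima of Iri's multiplicative penalty function correspond to eigenvectors of a symmetric matrix indexed by the bases. We do not claim an improvement on the best classical running time.

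## Introduction

The simplex method keeps only a basis, while interior methods keep a point and follow a smooth trajectory. In extending the multiplicative penalty function method [7] to problems with unknown optimum value, Imai [6] kept both. He updated a basis by pivots as the interior point moved, observed about $n^{1.5}$ pivots on random problems with $n$ variables and $2n$ constraints, and asked for a better way of maintaining bases. He also gave an asymptotic estimate of the optimum value of a nondegenerate problem. In terms of the barrier parameter $\mu$, it subtracts $n\mu$ from the current objective function value.

These two topics are related. Let $C$ be the diagonal matrix of the objective function values of all basic solutions. Let $M$ be the Laplacian matrix of basis exchanges, which has diagonal entries $n$ and entries $\pm1$ for pairs of bases that differ by a pivot. The objective function value on the interior trajectory is an eigenvalue of $C+\mu M$, and Imai's term $n\mu$ is its first-order perturbation. Thus the trajectory can be described by bases and their values alone.

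In this paper we show that a quantum computer can use this description to solve the problem. Our main result (Theorem 6.1) concerns a bounded problem in a normal form with a known feasible basis. It finds an optimum basis of a random $\epsilon$-perturbation in $m\log(1/\epsilon)$ steps, up to logarithmic factors. A step either evaluates two objective functions at the current basic solution, or applies a fixed operator that exchanges at most one index. The sequence of steps does not depend on the coefficients.

When $1/\epsilon$ is polynomial in $m$, the whole run makes $O(m\log^3m)$ evaluations. For comparison, the tableau has $n(m-n)$ entries, and a single simplex iteration with full pricing examines $m$ numbers. The same bound yields an exact optimum basis for totally unimodular problems with polynomially bounded data (Corollary 6.1).

The relevant eigenvalue generally lies inside a spectrum with exponentially many points, and we use no bound on spectral gaps. Instead we solve the Schrödinger equation for $\mu=g/t$ by an integral over the feasible region. In the limit $t\to\infty$, infeasible bases have probability zero, and a vertex with $k$ improving edges has probability proportional to $e^{-2\pi gk}$. By the upper bound theorem for polytopes, $g=1+\ln m$ then suffices.

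Several earlier works are related. Nannicini [15] accelerates individual simplex iterations on a quantum computer, but does not bound their number. Kerenidis and Prakash [9] accelerate the Newton steps of an interior method. Augustino et al. [1] and Gribling et al. [5] follow the central path by ground states of Schrödinger operators on a continuous domain, using spectral gaps. The method of [1] makes $O((m+n)^{3/2}\epsilon^{-1}+(m+n)^{1/2}\epsilon^{-3/2})$ evaluations of a potential, each of them cheaper than one of ours. Kelner and Spielman [8] give a classical polynomial algorithm based on pivots, which uses the coefficients and transforms the polytope repeatedly. We know of no earlier algorithm that solves general problems from a nearly linear number of basic objective function values.

Our tools also have a history. Eigenvectors attached to critical points of products of linear functions occur in Varchenko's work on hyperplane arrangements [19]. Integrals and differential equations of the kind used in section 3 are studied in [4, 13]. Solvable annealing with coupling $g/t$ is due to Li, Chernyak and Sinitsyn [11] and to Yan and Sinitsyn [20]; the latter model is essentially the case $n=1$ of our equation. We prove what we need from these theories directly.

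## 1. Bases and the Exchange Operator

We consider the problem

$$\text{minimize}\quad c\cdot x\qquad\text{s.t.}\quad a^j(x)\equiv a^j\cdot x-b^j\ge0\quad(j=1,\dots,m)\tag{P}$$

in $x\in\mathbf R^n$, with feasible region $X$ and optimum value $\hat c_0$. The letter $\mathrm i$ denotes $\sqrt{-1}$. Until section 6 we assume the following:

(i) $X$ is bounded.

(ii) There is a point at which all $a^j(x)$ are positive.

A *basis* is a set $I$ of $n$ indices such that the vectors $a^k$ $(k\in I)$ are independent. Its basic solution $x_I$ is given by $a^k(x_I)=0$ $(k\in I)$, and its *value* is $c_I=c\cdot x_I$. Its *slacks* are the numbers $a^j(x_I)$ $(j\notin I)$. Its *multipliers* $y^I_k$ and *tableau entries* $\alpha^I_{jk}$ are defined by

$$c=\sum_{k\in I}y^I_ka^k,\qquad a^j=\sum_{k\in I}\alpha^I_{jk}a^k .$$

The basis is *feasible* if its slacks are nonnegative, and *optimum* if its multipliers are also nonnegative. It is *strictly optimum* if all slacks and multipliers are positive.

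For $k\in I$ and $j\notin I$, the set $J=I-k+j$ is a basis exactly when $\alpha^I_{jk}\ne0$. We then call $J$ a *neighbour* of $I$, and we have

$$c_J-c_I=-\,y^I_k\,a^j(x_I)/\alpha^I_{jk}.\tag{1.1}$$

Let $\mathcal E$ be the complex space with an orthonormal basis $e_I$ indexed by all $n$-subsets of $\{1,\dots,m\}$. We identify it with $\bigwedge^n\mathbf C^m$, so that its elements are alternating functions $\psi(j_1,\dots,j_n)$. Define

$$(\Pi\psi)(j_1,\dots,j_n)=\frac1m\sum_{r=1}^n\sum_{j=1}^m\psi(j_1,\dots,j_{r-1},j,j_{r+1},\dots,j_n).\tag{1.2}$$

**Lemma 1.1.** $\Pi$ is an orthogonal projection. The entry $(I,J)$ of $m\Pi$ is $n$ if $I=J$, is $\pm1$ if $|I\setminus J|=1$, and is $0$ otherwise.

Proof: The entries are read from (1.2). The operator $m\Pi$ applies the $m\times m$ matrix of ones to each argument in turn and adds the results. That matrix has orthonormal eigenvectors with eigenvalues $m,0,\dots,0$. Their exterior products form an orthonormal basis of $\mathcal E$, and are eigenvectors of $m\Pi$ with eigenvalues $m$ or $0$. □

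Let $M$ be the principal submatrix of $m\Pi$ indexed by the bases. It is the top Laplacian of the matroid complex of the vectors $a^j$ (see [10]). Let $C=\operatorname{diag}(c_I)$.

## 2. Minima of the Penalty Function as Eigenvectors

At a point $x$ where no $a^j(x)$ vanishes, define $\omega(x)\in\mathcal E$ by

$$\omega(x)(j_1,\dots,j_n)=\frac{\det(a^{j_1},\dots,a^{j_n})}{a^{j_1}(x)\cdots a^{j_n}(x)}.$$

Its component $\omega_I(x)$ is nonzero exactly when $I$ is a basis.

**Lemma 2.1.** For every basis $I$,

$$(M\omega(x))_I=\omega_I(x)\sum_{j=1}^m\frac{a^j\cdot(x-x_I)}{a^j(x)}.$$

Proof: Replacing the argument $k\in I$ by $j$ multiplies $\omega_I(x)$ by $\alpha^I_{jk}a^k(x)/a^j(x)$. Sum over $k$ and $j$, using $\sum_{k\in I}\alpha^I_{jk}a^k(x)=a^j\cdot(x-x_I)$. □

For $c_0<\hat c_0$, the minimum point of the multiplicative penalty function $(c\cdot x-c_0)^{m+1}/\prod_ja^j(x)$ satisfies

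$$c=\mu\sum_{j=1}^m\frac{a^j}{a^j(x)}\tag{2.1}$$

with $\mu=(c\cdot x-c_0)/(m+1)$. This is also the equation of the central path.

**Theorem 2.1.** Every solution $x$ of (2.1) satisfies $(C+\mu M)\,\omega(x)=(c\cdot x)\,\omega(x)$.

Proof: Lemma 2.1 gives $\mu(M\omega)_I=(c\cdot x-c_I)\,\omega_I$. □

The estimate of $\hat c_0$ in [6, Theorem 7.1] is

$$\frac{(m+1-n)\,c\cdot x+nc_0}{m+1}=c\cdot x-n\mu .$$

As a first application, we show that it is unbiased at every $\mu$ when the directions of the inequalities are chosen at random, as in [3]. Assumptions (i) and (ii) are not needed here.

**Corollary 2.1.** Suppose that a basis exists, that no basis has a zero slack or multiplier, and that the values $c_I$ are distinct. Among the $2^m$ problems obtained by reversing inequalities of (P), take those that have an optimum. For every $\mu>0$, the average over these problems of $c\cdot x(\mu)-n\mu-\hat c_0$ is zero, where $x(\mu)$ is the central path.

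Proof: Each basis is optimum for exactly one choice of directions, and is then the only optimum basis. So the problems correspond to the $N$ bases. Each has interior points and a unique optimum solution. Hence its central path exists, is analytic for $\mu>0$, and converges to that solution as $\mu\downarrow0$.

Reversing inequalities does not change (2.1), so all $N$ numbers $c\cdot x(\mu)$ are eigenvalues of the same matrix $C+\mu M$. For small $\mu$ they are distinct, and their sum is therefore the trace $\sum_Ic_I+Nn\mu$. By analyticity this holds for all $\mu>0$. □

## 3. An Explicit Solution of the Schrödinger Equation

Fix $g>0$, put $q=e^{-2\pi g}$, and consider

$$\mathrm i\,\frac{\mathrm d\Psi}{\mathrm dt}=\Big(C+\frac gt\,M\Big)\Psi .\tag{3.1}$$

We call (P) *generic* if no feasible basis has a zero slack or multiplier. In that case the feasible bases are the vertices of a simple polytope. The number $\nu(I)$ of negative multipliers of a feasible basis $I$ is the number of improving edges at $x_I$. Put $Z=\sum_{I\text{ feasible}}q^{\nu(I)}$.

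**Theorem 3.1.** Suppose that (P) is generic and that $|c\cdot x|\le R$ on $X$. There are unit vectors $\Psi^c(t)$ $(t\ge0)$ that satisfy (3.1) for $t>0$ and have the following properties.

(a) $\Psi^c(0)$ does not depend on $c$.

(b) $\|\Psi^c(t)-\Psi^c(0)\|\le Rt$.

(c) As $t\to\infty$, $|\Psi^c_I(t)|^2$ tends to $q^{\nu(I)}/Z$ if $I$ is feasible, and to $0$ otherwise.

Proof: For $t\in\mathbf C$ and $\operatorname{Re}\lambda>2$, put

$$\Psi(t,\lambda)=\int_Xe^{\varphi(x)}\omega(x)\,\mathrm dx,\qquad\varphi(x)=-\mathrm it\,c\cdot x+\lambda\sum_{j=1}^m\log a^j(x).$$

*The equation.* The function $\omega_I$ is homogeneous of degree $-n$ in $x-x_I$. Hence the vector field $\omega_I(x)(x-x_I)$ has divergence zero. Its product with $e^\varphi$ is continuously differentiable on $X$ and vanishes on the boundary. The divergence theorem and Lemma 2.1 give

$$0=\int_Xe^\varphi\,\omega_I\,(x-x_I)\cdot\nabla\varphi\,\mathrm dx=\int_Xe^\varphi\big[-\mathrm it(c\cdot x-c_I)\,\omega_I+\lambda(M\omega)_I\big]\mathrm dx .$$

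In other words,

$$t\,\partial_t\Psi+\mathrm itC\Psi+\lambda M\Psi=0.\tag{3.2}$$

For $\lambda=\mathrm ig$ this is (3.1). The integral diverges there, so we continue it analytically.

*Continuation.* For a feasible basis $J$, let $O_J=\{x\mid a^j(x)>0\ (j\notin J)\}$. These open sets cover $X$, because the constraints active at a point of $X$ are all active at some vertex. Take smooth functions $\chi_J$, with compact support in $O_J$, whose sum is $1$ on $X$. The vertex $x_J$ lies in no set of the cover except $O_J$, so $\chi_J(x_J)=1$.

In the term containing $\chi_J$, use the coordinates $s_k=a^k(x)$ $(k\in J)$. Then $c\cdot x=c_J+y^J\cdot s$, and

$$\Psi_I(t,\lambda)=\sum_{J\text{ feasible}}e^{-\mathrm itc_J}\,G_{IJ}(\mathrm ity^J,\lambda),\tag{3.3}$$

where

$$G_{IJ}(z,\lambda)=\int_{s\ge0}e^{-z\cdot s}f_{IJ}(s,\lambda)\prod_{k\in J}s_k^{\lambda-1}\,\mathrm ds,$$

$$f_{IJ}=\chi_J\,\frac{\det(a^k)_{k\in I}}{|\det(a^k)_{k\in J}|}\;\frac{\prod_{k\in J\setminus I}s_k}{\prod_{j\in I\setminus J}a^j(x)}\;\prod_{j\notin J}a^j(x)^\lambda .$$

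The function $f_{IJ}$ is smooth with compact support in $s\in\mathbf R^n$, and is entire in $\lambda$. Moreover,

$$f_{IJ}(0,\mathrm ig)=0\quad(I\ne J),\qquad|f_{JJ}(0,\mathrm ig)|=1.\tag{3.4}$$

Integrating by parts once in each variable, we obtain

$$G_{IJ}(z,\lambda)=(-\lambda)^{-n}\int_{s\ge0}\prod_{k\in J}s_k^{\lambda}\;\Big(\prod_{k\in J}\frac{\partial}{\partial s_k}\Big)\big[e^{-z\cdot s}f_{IJ}(s,\lambda)\big]\,\mathrm ds.\tag{3.5}$$

The right side is holomorphic for $z\in\mathbf C^n$, $\operatorname{Re}\lambda>-1$, $\lambda\ne0$. Thus (3.3) continues $\Psi$ to $\lambda=\mathrm ig$, and (3.2) remains valid. Write $\Psi(t)=\Psi(t,\mathrm ig)$. The vector $\Psi(0)$ is independent of $c$, since $\Psi(0,\lambda)$ is so for $\operatorname{Re}\lambda>2$.

*The limit.* Write $f_{IJ}(s,\lambda)=\int\hat f_{IJ}(v,\lambda)e^{\mathrm iv\cdot s}\,\mathrm dv$. The function $\hat f_{IJ}$ decreases rapidly in $v$, locally uniformly in $\lambda$. If $\operatorname{Re}\lambda>0$ and all $\operatorname{Re}z_k>0$, Fubini's theorem gives

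$$G_{IJ}(z,\lambda)=\Gamma(\lambda)^n\int\hat f_{IJ}(v,\lambda)\prod_{k\in J}(z_k-\mathrm iv_k)^{-\lambda}\,\mathrm dv ,$$

with principal powers. By continuity this also holds at $\lambda=\mathrm ig$.

For $w\ne0$ with $\operatorname{Re}w\ge0$, we have $|w^{-\mathrm ig}|=e^{g\arg w}\le e^{\pi g/2}$. Dominated convergence therefore allows us to let $z\to\mathrm ity^J$, and then $t\to\infty$:

$$\begin{aligned}t^{\mathrm ign}G_{IJ}(\mathrm ity^J,\mathrm ig)&=\Gamma(\mathrm ig)^n\int\hat f_{IJ}(v,\mathrm ig)\prod_{k\in J}\big(\mathrm iy^J_k-\mathrm iv_k/t\big)^{-\mathrm ig}\,\mathrm dv\\&\longrightarrow\ \Gamma(\mathrm ig)^nf_{IJ}(0,\mathrm ig)\prod_{k\in J}(\mathrm iy^J_k)^{-\mathrm ig}.\end{aligned}$$

The squared modulus of $(\mathrm iy)^{-\mathrm ig}$ is $e^{\pi g}$ for $y>0$ and $qe^{\pi g}$ for $y<0$. By (3.3) and (3.4), $|\Psi_I(t)|^2$ tends to $|\Gamma(\mathrm ig)|^{2n}e^{\pi gn}q^{\nu(I)}$ for feasible $I$, and to $0$ otherwise.

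*Conclusion.* Since $C$ and $M$ are real and symmetric, $\|\Psi(t)\|$ is constant on each real half-line. By continuity it is constant on $\mathbf R$, and the limit above shows that it is not zero. Hence $\Psi^c=\Psi/\|\Psi(0)\|$ satisfies (a) and (c).

Only points of $X$ contribute to (3.5). So $\Psi^c$ is entire, with $\|\Psi^c(t)\|=O((1+|t|)^ne^{R|t|})$. Bernstein's inequality [2, Chapter 11] states that an entire function of exponential type at most $R$, bounded by $1$ on $\mathbf R$, has derivative bounded by $R$ on $\mathbf R$. Applying it to $\langle u,\Psi^c(t)\rangle$ for every unit vector $u$ proves (b). □

The sum $Z$ may have exponentially many terms, but it is close to $1$ as soon as $q$ is small compared with $1/m$.

**Lemma 3.1.** If (P) is generic, then $1/Z\ge1-mq$.

Proof: We use McMullen's form of the upper bound theorem [14]. Take a simple $n$-polytope with at most $m$ facets and a linear function that is constant on no edge. Then at most $\binom{m-n+k-1}{k}$ vertices have exactly $k$ improving edges. Summing over $k$ gives $Z\le(1-q)^{-(m-n)}$. □

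## 4. Reaching the Optimum Basis in Finite Time

The time needed to approach the limit at the optimum basis depends only on the neighbours of that basis.

**Lemma 4.1.** Suppose that (P) is generic. Let $I$ be the optimum basis, and suppose that $|c_J-c_I|\ge\Delta>0$ for every neighbour $J$ of $I$. If $g\ge1$, then for all $T>0$

$$|\Psi^c_I(T)|^2\ge1-mq-\frac{2g^2m^3}{\Delta T}.$$

Proof: Put $\Phi(t)=e^{\mathrm itC}\Psi^c(t)$. Then

$$\mathrm i\,\Phi'=\frac gt\,e^{\mathrm itC}Me^{-\mathrm itC}\,\Phi,\tag{4.1}$$

so $\|\Phi'\|\le gm/t$. With $w_J=\overline{\Phi_I}\,\Phi_J/t$, we have

$$\frac{\mathrm d}{\mathrm dt}|\Phi_I|^2=2g\operatorname{Im}\sum_{J\ne I}M_{IJ}\,e^{\mathrm it(c_I-c_J)}w_J(t).$$

Here $|w_J|\le1/t$ and $|w_J'|\le(1+2gm)/t^2$. For a neighbour $J$, integration by parts gives

$$\Big|\int_T^\infty e^{\mathrm it(c_I-c_J)}w_J\,\mathrm dt\Big|\le\frac{2+2gm}{\Delta T}.$$

There are at most $m^2/4$ neighbours. Hence $|\Phi_I(T)|^2$ differs from its limit $1/Z$ by at most $2g^2m^3/(\Delta T)$. Lemma 3.1 completes the proof. □

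It remains to prepare the vector $\Psi^c(0)$. Since it does not depend on $c$, we can reach it by running (3.1) backwards for an auxiliary objective function whose optimum basis is known. This is the analogue of the two-phase path-following scheme of [16].

**Theorem 4.1.** Let $I_0$ be strictly optimum for an objective function $d\cdot x$, and let $I_1$ be strictly optimum for $c\cdot x$. Let $R\ge\Delta>0$ be such that

- $|c\cdot x|\le R$ and $|d\cdot x|\le R$ on $X$;
- $|d_J-d_{I_0}|\ge\Delta$ for every neighbour $J$ of $I_0$;
- $|c_J-c_{I_1}|\ge\Delta$ for every neighbour $J$ of $I_1$.

Put

$$g=1+\ln m,\qquad\tau=\frac1{100R},\qquad T=\frac{2\cdot10^4g^2m^3}{\Delta}.\tag{4.2}$$

Let $U_c$ be the unitary matrix that carries solutions of (3.1) from time $\tau$ to time $T$, and define $U_d$ likewise. Then

$$|\langle e_{I_1},U_cU_d^{-1}e_{I_0}\rangle|^2\ge0.99 .$$

Proof: Suppose first that the problem is generic for both objective functions. Since $m\ge2$, we have $mq<5\cdot10^{-5}$. Lemma 4.1 gives $|\Psi^c_{I_1}(T)|^2\ge1-1.5\cdot10^{-4}$. Hence $\Psi^c(T)$ is within distance $0.02$ of a unit multiple of $e_{I_1}$. The same holds for $\Psi^d(T)$ and $e_{I_0}$. By Theorem 3.1 (a) and (b),

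$$\|U_cU_d^{-1}\Psi^d(T)-\Psi^c(T)\|=\|\Psi^d(\tau)-\Psi^c(\tau)\|\le0.02 .$$

So $U_cU_d^{-1}e_{I_0}$ is within $0.06$ of a multiple of $e_{I_1}$, which proves the claim.

In general, arbitrarily small changes of $b$, $c$ and $d$ make the problem generic. They preserve the set of bases, the matrix $M$, assumptions (i) and (ii), and the strict optimality of $I_0$ and $I_1$. The hypotheses then hold with numbers arbitrarily close to $R$ and $\Delta$. Since $U_c$ and $U_d$ depend continuously on all these data, the inequality passes to the limit. □

## 5. An Algorithm

From now on the data are rational. The algorithm has a register of $m$ qubits that holds a vector of $\mathcal E$, and some auxiliary qubits. Only the following two operations, possibly controlled, involve the register.

- An *exchange* applies $e^{\mathrm i\beta\Pi}=1+(e^{\mathrm i\beta}-1)\Pi$ for a real $\beta$. By Lemma 1.1, it changes an index set in at most one element.
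- An *evaluation* maps $e_I\otimes|z\rangle$ to $e_I\otimes|z\oplus\mathrm{val}(I)\rangle$. Here $\mathrm{val}(I)$ encodes $(c_I,d_I)$ if $I$ is a basis, and is a special symbol otherwise.

An exchange needs $O(m)$ two-qubit gates. Indeed, $m-1$ rotations of adjacent coordinates carry $(1,\dots,1)/\sqrt m$ to the first unit vector. Each of them acts on two qubits, and together they turn $\Pi$ into the projection on the sets containing the index $1$. An evaluation amounts to solving one system of linear equations.

The algorithm is as follows.

1° Initialization: put the register in the state $e_{I_0}$, and define $g,\tau,T$ by (4.2).

2° Apply $U_d^{-1}$.

3° Apply $U_c$.

4° Measure the register and output the index set.

Although $T$ may be exponentially large, the cost of steps 2° and 3° is governed by

$$\Theta=gm\ln(T/\tau)=O\big(m\log m\,\log(mR/\Delta)\big).$$

We use the following result on simulation.

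**Lemma 5.1.** (Low and Wiebe [12, Corollary 4]) Let $K(\theta)$, $0\le\theta\le\Theta$, be Hermitian with $\|K\|\le1$ and $\|K'\|\le B$, where $\Theta,B\ge2$. Suppose that a unitary operation is available which, controlled by a grid point $\theta$, has $K(\theta)$ as the block in which $O(1)$ auxiliary qubits are zero. Then the evolution $\mathrm i\,\mathrm d\Phi/\mathrm d\theta=K(\theta)\Phi$ over $[0,\Theta]$ can be implemented, with any fixed positive error and failure probability, by $O(\Theta\log\Theta)$ controlled uses of this operation and its inverse. The number of other gates is polynomial in $\Theta$ and $\log B$, and they act on auxiliary qubits only.

**Theorem 5.1.** Under the hypotheses of Theorem 4.1, the algorithm can be implemented with $O(\Theta\log\Theta)$ evaluations and exchanges so that it outputs $I_1$ with probability at least $0.95$. Apart from the evaluations, the circuit depends only on $m,n,I_0,R,\Delta$ and a bound on the length of the data. Its total size is polynomial in the length of the input, including $R$ and $\Delta$.

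Proof: Extend $C$ to $\mathcal E$ by zero. Let $Q$ be diagonal, with entries $1$ at bases and $-1$ at other sets. The operator $K=(\Pi+Q\Pi Q)/2$ preserves the span of the bases and equals $M/m$ on it. Put

$$t=\tau e^{\theta/(gm)},\qquad K(\theta)=e^{\mathrm itC}Ke^{-\mathrm itC}.$$

By (4.1), $U_c=e^{-\mathrm iTC}Se^{\mathrm i\tau C}$ on the span of the bases, where $S$ is the evolution generated by $K(\theta)$ over $[0,\Theta]$.

Each of $Q$ and $e^{\pm\mathrm itC}$ is implemented by an evaluation, a phase operation on auxiliary qubits, and a second evaluation that erases the value. Polynomially many digits suffice for the phases, however large $t\le T$ is. With $E=e^{\mathrm i\pi\Pi}=1-2\Pi$, we have

$$K=\tfrac14\,(1+1-E-QEQ).$$

This is an average of four unitary matrices. Selecting among them by two auxiliary qubits in uniform superposition gives the operation required in Lemma 5.1, at the cost of $O(1)$ evaluations and exchanges.

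Finally $\|K'(\theta)\|\le2T\|C\|$, so $\log B$ is polynomial in the length of the input. Step 2° is treated in the same way, with time reversed. The theorem follows from Theorem 4.1 by taking the errors in Lemma 5.1 small enough. □

A weaker polynomial bound can be proved without Lemma 5.1, by sampling times at random as in [17]. The algorithm then simply alternates phases and exchanges.

**Theorem 5.2.** Under the same hypotheses, a random alternating product of $O(\Theta^2)$ exchanges and diagonal unitary matrices, each of the latter costing $O(1)$ evaluations, outputs $I_1$ with probability at least $0.95$.

Proof: Divide $[0,\Theta]$ into $N=\lceil200\Theta^2\rceil$ intervals of length $\beta$. In each interval, independently, choose $\theta$ uniformly and choose $\sigma\in\{0,1\}$ uniformly. Apply $D^{-1}e^{-\mathrm i\beta\Pi}D$ with $D=Q^\sigma e^{-\mathrm itC}$.

The mean of this factor and the exact evolution over the interval are both within $\beta^2/2$ of $1-\mathrm i\int K(\theta)\,\mathrm d\theta$. Both have norm at most $1$. By independence, the mean of the product is within $N\beta^2\le0.005$ of $S$.

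Do the same in step 2°. The mean amplitude of $I_1$ then has modulus at least $\sqrt{0.99}-0.01$. The probability of success is at least the square of this number. □

## 6. Removing the Nondegeneracy Assumptions

We now remove strict optimality and the dependence on $\Delta$. We say that (P) is in *normal form* if

- $a^k(x)=x^k$ for $k=1,\dots,n$, and $a^m(x)=1-\sum_kx^k$;
- $x=0$ is feasible;
- all $b^j$, and all components of $a^j$ and $c$, have modulus at most $1$.

A bounded problem with a known feasible basis can be brought to this form. We take the functions $a^k(x)$ of the basis as variables, append a redundant bound on their sum, and scale. The accuracy $\epsilon$ refers to the scaled problem. Assumption (ii) is no longer required.

Given a rational $\epsilon\in(0,1/2]$, put

$$\delta=\frac\epsilon{10m},\qquad\eta=\frac\delta{100m},\qquad h=\frac{\eta\delta^2}{1000m}.$$

Choose independently and uniformly $\xi_j\in[\delta,2\delta]$ for $j\le n$, $\xi_j\in[3n\delta,(3n+1)\delta]$ for $j>n$, and $\zeta_j\in[0,\delta]$ for all $j$. With $\tilde c=c+\sum_j\zeta_ja^j$, the perturbed problem is

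$$\text{minimize}\quad\tilde c\cdot x\qquad\text{s.t.}\quad s_j(x)\equiv a^j(x)+\xi_j\ge0\quad(j=1,\dots,m).\tag{P$'$}$$

Its feasible points satisfy

$$\|x\|_1\le1+10n\delta\le2,\qquad|\tilde c\cdot x|\le4,\qquad s_j(x)\le4.\tag{6.1}$$

These bounds remain true if one $\xi_k$ is changed by at most $h$.

The first half of the next proof is a familiar argument from smoothed analysis (cf. [18]). The second half bounds the optimum tableau, although the constraint matrix is not perturbed.

**Lemma 6.1.** With probability at least $0.96$, (P′) has an optimum basis whose slacks and multipliers are at least $\eta$ and whose tableau entries have modulus at most $8/h$.

Proof: Almost surely no basis has a zero slack or multiplier, so there is a unique optimum basis $I$.

Fix all random variables except $\zeta_k$. If $k\in I$, then increasing $\zeta_k$ leaves $I$ strictly optimum and increases $y^I_k$ by the same amount. Hence the values of $\zeta_k$ for which $k\in I$ and $y^I_k<\eta$ lie, up to a null set, in an interval of length $\eta$. The same argument applies to $\xi_j$ and the slack of an index $j\notin I$. So all slacks and multipliers are at least $\eta$, except with probability at most $2m\eta/\delta=0.02$.

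Let $V(\xi)$ be the optimum value of (P′). It is convex and nonincreasing in each $\xi_k$. Let $u_k$ be the $k$th unit vector of $\mathbf R^m$, and put

$$D_k=V(\xi+hu_k)+V(\xi-hu_k)-2V(\xi)\ge0 .$$

An optimum dual solution $y$ satisfies $\sum_jy_js_j(0)=-V\le4$, and $s_j(0)\ge\delta/2$ throughout the range considered. Since $-y$ is a subgradient of $V$, the slope of $V$ in $\xi_k$ lies in $[-8/\delta,0]$.

Regard $\gamma=V(\xi)-V(\xi-hu_k)$ as a function of $\xi_k$. Its values lie in $[-8h/\delta,0]$. If $[p,p+\delta]$ is the range of $\xi_k$, the mean of $D_k$ over $\xi_k$ is

$$\frac1\delta\Big(\int_{p+\delta}^{p+\delta+h}\gamma-\int_p^{p+h}\gamma\Big)\le\frac{8h^2}{\delta^2}.\tag{6.2}$$

Suppose now that the multipliers of $I$ are at least $\eta$, and that the largest modulus of a tableau entry is $\alpha=|\alpha^I_{jk}|>8/h$. Then $j\notin I$. For one choice of sign, changing $\xi_k$ by $\pm h$ makes the $j$th slack of $I$ at most $4-h\alpha\le-h\alpha/2$. Every feasible point of the changed problem satisfies

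$$0\le s_j(x)\le-h\alpha/2+\alpha\sum_{l\in I}s_l(x).$$

Its objective function value therefore exceeds the value of $I$ in the changed problem by $\sum_{l\in I}y^I_ls_l(x)\ge\eta h/2$.

For the other sign, the optimum value is at least the value of $I$, because the multipliers are nonnegative. The value of $I$ is affine in $\xi_k$, so $D_k\ge\eta h/2$. By (6.2) and Markov's inequality, this happens for some $k$ with probability at most $16mh/(\eta\delta^2)=0.016$. □

**Theorem 6.1.** Let (P) be a rational problem in normal form, and put $\ell=\log(m/\epsilon)$. Form (P′), with $\xi_j/\delta$ and $\zeta_j/\delta$ rounded down to a suitable number $O(\ell)$ of binary places. Apply the algorithm to (P′), with $I_0=\{1,\dots,n\}$ and $d=(1,\dots,1)$. After

$$O\big(m\,\ell\,\log m\,\log(m\ell)\big)$$

evaluations and exchanges, it outputs the optimum basis of (P′) with probability at least $0.9$. The corresponding basic solution $\tilde x$ of (P′) satisfies

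$$a^j(\tilde x)\ge-\epsilon\quad(j=1,\dots,m),\qquad c\cdot\tilde x\le\hat c_0+\epsilon .$$

Proof: The slacks of $I_0$ in (P′) are at least $3n\delta-2n\delta\ge\delta$. Its multipliers for $d$ are $1$, and its tableau entries have modulus at most $1$. So $I_0$ is strictly optimum for $d$. By (1.1), its value for $d$ differs from those of its neighbours by at least $\delta$.

Suppose that the event of Lemma 6.1 occurs before rounding, with basis $I_1$. Keep enough places that each $\xi_j$ and $\zeta_j$ changes by at most $r=\eta h/(20m)$. The slacks and multipliers of $I_1$ then change by at most $r(1+8m/h)\le\eta/2$.

By (1.1) and (6.1), the hypotheses of Theorem 4.1 hold with $R=4$ and $\Delta=\eta^2h/32$. Since $\log(mR/\Delta)=O(\ell)$, Theorem 5.1 gives the stated count. The probability of success is at least $0.96\cdot0.95>0.9$.

Finally, $a^j(\tilde x)\ge-\xi_j\ge-\epsilon$. An optimum solution $\hat x$ of (P) is feasible for (P′), and $\|\tilde c-c\|_\infty\le m\delta$. Hence

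$$c\cdot\tilde x\le\tilde c\cdot\hat x+2m\delta\le\hat c_0+3m\delta\le\hat c_0+\epsilon.\qquad\square$$

**Corollary 6.1.** Let (P) be as in Theorem 6.1. Suppose that, at every basis, the tableau entries have modulus at most $W$, and the nonzero slacks and multipliers have modulus at least $1/W$. Then an optimum basis of (P) itself is found, with probability at least $0.9$, within the bound of Theorem 6.1 with $\ell=O(\log(mW))$.

Proof: We may take $W$ to be an integer. Put $\epsilon=1/(2mW^2)$. The slacks and multipliers of a basis in (P) and in (P′) differ by at most $\epsilon mW<1/W$. If they are nonnegative in (P′), they are therefore nonnegative in (P). □

By Cramer's rule, $W=2^{O(L)}$ is always admissible, where $L$ is the length of the data in normal form. Suppose in particular that the rows $a^1,\dots,a^{m-1}$ form a totally unimodular matrix, and that the components of $b$ and $c$ are multiples of $1/N$. All minors of the constraint matrix are then integers of modulus at most $n$, so $W=nN$ is admissible. If $N$ is polynomial in $m$, then $O(m\log^3m)$ evaluations and exchanges give an exact optimum basis.

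## 7. Concluding Remarks

In the model of section 5, the number of exchanges is best possible up to logarithmic factors when $m=2n+1$ and $W$ is polynomial in $m$. Consider maximizing $\sum_kx^k$ over $0\le x^k\le1/(2n)$, with the redundant constraint $\sum_kx^k\le1$. The optimum basis is disjoint from $I_0$, so it has amplitude zero until $n$ exchanges have been made.

The results have three limitations. First, each evaluation solves a system of linear equations. The total running time is therefore polynomial but larger than that of the fastest classical interior methods (see [21]). Second, the superposition contains infeasible bases at intermediate times, and they disappear by interference. Nothing follows about classical pivot rules or the diameters of polytopes. Third, we have proved no lower bound for classical algorithms that read only the values of bases. Whether they need substantially more than $m$ evaluations is left open.

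## References

[1] Augustino, B., Leng, J., Bao, J., Nannicini, G., Terlaky, T., and Wu, X.: A Quantum Central Path Algorithm for Linear Optimization. arXiv:2311.03977, version of October 2026.

[2] Boas, R. P.: *Entire Functions.* Academic Press, New York, 1954.

[3] Dedieu, J.-P., Malajovich, G., and Shub, M.: On the Curvature of the Central Path of Linear Programming Theory. *Foundations of Computational Mathematics*, Vol.5 (2005), 145–171.

[4] Felder, G., Markov, Y., Tarasov, V., and Varchenko, A.: Differential Equations Compatible with KZ Equations. *Mathematical Physics, Analysis and Geometry*, Vol.3 (2000), 139–177.

[5] Gribling, S., Apers, S., Nieuwboer, H., and Walter, M.: Self-Concordant Schrödinger Operators: Spectral Gaps and Optimization without Condition Numbers. Preprint, 2025.

[6] Imai, H.: Extensions of the Multiplicative Penalty Function Method for Linear Programming. *Journal of the Operations Research Society of Japan*, Vol.30, No.2 (1987).

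[7] Iri, M., and Imai, H.: A Multiplicative Barrier Function Method for Linear Programming. *Algorithmica*, Vol.1 (1986), 455–482.

[8] Kelner, J. A., and Spielman, D. A.: A Randomized Polynomial-Time Simplex Algorithm for Linear Programming. *Proceedings of the 38th ACM Symposium on Theory of Computing*, 2006, pp.51–60.

[9] Kerenidis, I., and Prakash, A.: A Quantum Interior Point Method for LPs and SDPs. *ACM Transactions on Quantum Computing*, Vol.1 (2020), Article 5.

[10] Kook, W., Reiner, V., and Stanton, D.: Combinatorial Laplacians of Matroid Complexes. *Journal of the American Mathematical Society*, Vol.13 (2000), 129–148.

[11] Li, F., Chernyak, V. Y., and Sinitsyn, N. A.: Quantum Annealing and Thermalization: Insights from Integrability. *Physical Review Letters*, Vol.121 (2018), 190601.

[12] Low, G. H., and Wiebe, N.: Hamiltonian Simulation in the Interaction Picture. arXiv:1805.00675, version of June 2019.

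[13] Markov, Y., Tarasov, V., and Varchenko, A.: The Determinant of a Hypergeometric Period Matrix. *Houston Journal of Mathematics*, Vol.24 (1998), 197–220.

[14] McMullen, P.: The Maximum Numbers of Faces of a Convex Polytope. *Mathematika*, Vol.17 (1970), 179–184.

[15] Nannicini, G.: Fast Quantum Subroutines for the Simplex Method. *Operations Research*, Vol.72 (2024), 763–780.

[16] Nesterov, Y., and Nemirovskii, A.: *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM, Philadelphia, 1994.

[17] Poulin, D., Qarry, A., Somma, R., and Verstraete, F.: Quantum Simulation of Time-Dependent Hamiltonians and the Convenient Illusion of Hilbert Space. *Physical Review Letters*, Vol.106 (2011), 170501.

[18] Spielman, D. A., and Teng, S.-H.: Smoothed Analysis of Termination of Linear Programming Algorithms. *Mathematical Programming*, Vol.97 (2003), 375–404.

[19] Varchenko, A.: Quantum Integrable Model of an Arrangement of Hyperplanes. *SIGMA*, Vol.7 (2011), 032.

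[20] Yan, B., and Sinitsyn, N. A.: Analytical Solution for Nonadiabatic Quantum Annealing to Arbitrary Ising Spin Hamiltonian. *Nature Communications*, Vol.13 (2022), 2212.

[21] *Solving Linear Programs in Truly Matrix Multiplication Time.* arXiv:2612.24403, 2026.
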